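\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\Erw}{\E_{\pi_{rw}}}
\newcommand{\Eloc}{\E_{\pi_{loc}}}
\newcommand{\Eneg}{\E_{\pi_{neg}}}
\newcommand{\Reff}{R_{\mathrm{eff}}}

\begin{document}

\title{\bf A Cover Time Comparison of Negative Feedback and\\ Random Walk on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The negative feedback strategy explores a graph by taking a least used move, with ties broken at random. Fang, Samorodnitsky and Xu proved that, if this rule is used at the starting node only, then finding one given node takes no more excursions on average than it does for the random walk. We prove this inequality for covering the whole graph, or any set of nodes. It holds on every graph and for every increasing convex cost. It also holds when the rule is used at every step, provided that the counts are stored in a search tree, as in Monte Carlo tree search. We then study the algorithm that stores counts at all nodes of the graph. It beats the random walk on every tree with at least three nodes, and we find its asymptotic cover time on balanced trees. On $n$-node graphs of bounded degree it can be slower than the random walk, and the largest possible slowdown has order $\sqrt{n/\log n}$.
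\end{abstract}

\section{Introduction}

A traversal algorithm on a finite graph $G=(V,E)$ produces a sequence of nodes $X_0,X_1,\ldots$ by moving along edges. Its \emph{cover time} is the expectation of
\[
T_C:=\min\bigl\{t:\ \{X_0,\ldots,X_t\}=V\bigr\}.
\]
For the simple random walk this quantity is well understood \citep{aldous,feige,dlp}. Exploration methods in reinforcement learning usually remember their earlier moves and prefer those they have tried less often. One would like to know when this helps to cover the graph.

\citet{fxs} studied the question for the \emph{negative feedback} algorithm, which picks uniformly among the least used outgoing edges. Their theorem for arbitrary graphs concerns a local version $\pi_{loc}$, which applies the rule only at the starting node. If $N_j$ is the number of excursions from the start needed to find a node $j$, and $\pi_{rw}$ is the random walk, then
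\begin{equation}\label{eq:old}
\Eloc[N_j]\le \Erw[N_j].
\end{equation}
This inequality involves a single target and does not imply a comparison for covering. Their covering comparisons are for stars, paths, circles, cliques and balanced trees.

Later work has analysed covering by softer count-based rules on the star \citep{da} and in sampling from a finite set \citep{mr}. A related line of work concerns rotor walks, which serve the edges at a node in a fixed cyclic order \citep{hp,fs,ah,bp}. To our knowledge, \eqref{eq:old} has not been extended to covering on general graphs.

Our results are as follows.
\begin{itemize}
\item[I.] Let $N_A$ be the number of excursions needed to visit \textbf{all} nodes of a set $A$. Let $\pi_{\cS}$ apply the least-used rule on an arbitrary part $\cS$ of the search tree of trajectories. On an \textbf{arbitrary} graph,
\[
\E_{\pi_\cS}[\varphi(N_A)]\le \Erw[\varphi(N_A)]\quad\text{for every nondecreasing convex }\varphi .
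\]
This is our main result, Theorem~\ref{thm:main}. Inequality \eqref{eq:old} is the case where $A$ is one node, $\cS$ is the root of the search tree, and $\varphi(x)=x$.
\item[II.] The algorithm $\pi_{neg}$, which keeps counts at every node of the graph, has a strictly smaller cover time than $\pi_{rw}$ on \textbf{every tree} with at least three nodes, from every start. On the balanced $b$-ary tree of depth $H$ its cover time is asymptotic to $Hb^{H+1}/(b-1)$. The earlier upper bound was $4H\frac{b+1}{b-1}b^H$.
\item[III.] The advantage of $\pi_{neg}$ does not extend to all graphs. On $n$-node graphs of bounded degree, the largest ratio of its cover time to that of $\pi_{rw}$ has order $\sqrt{n/\log n}$.
\end{itemize}

Section~\ref{sec:2} defines the algorithms and gives a small example. Section~\ref{sec:3} presents result I, and Section~\ref{sec:4} presents results II and III. Section~\ref{sec:5} relates them to tree search and rotor walks, and Section~\ref{sec:6} concludes. The proofs are in the appendices.

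\section{Cover Time Formulation}\label{sec:2}

Unless stated otherwise, $G$ is a connected simple undirected graph with $n\ge2$ nodes and $m$ edges. The degree of $v$ is $d_v$, and the agent starts at $X_0=i$. Let $T_j=\min\{t\ge0:X_t=j\}$, and put
\[
\mu(v,j)=\Erw[T_j\mid X_0=v],\qquad \mu^+=\max_{v,j}\mu(v,j).
\]
An \emph{excursion} runs from a departure from $i$ to the next return. For $j\neq i$, let $N_j$ be the index of the first excursion that visits $j$. For nonempty $A\subseteq V\setminus\{i\}$, let $N_A=\max_{j\in A}N_j$. We write $N_C$ when $A=V\setminus\{i\}$.

\medskip\noindent
{\bf Random walk algorithm} ($\pi_{rw}$). Each step goes to a uniformly chosen neighbour.

\medskip\noindent
{\bf Negative feedback algorithm} ($\pi_{neg}$). Let $N^{(t)}_{vw}$ count the moves from $v$ to $w$ among the first $t$ steps. If $X_t=v$, the next node is uniform among the neighbours $w$ that minimise $N^{(t)}_{vw}$. Equivalently, the successive departures from $v$ follow independent uniform permutations of its neighbours. The local version $\pi_{loc}$ does this at $i$ and takes random walk steps elsewhere.

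\medskip\noindent
{\bf Search-tree negative feedback algorithm} ($\pi_\cS$). A \emph{prefix} is a walk $(i,v_1,\ldots,v_l)$ with $l\ge0$ and $v_1,\ldots,v_l\ne i$. The prefixes form a tree with root $(i)$, which we call the search tree. The current prefix of the agent is its trajectory since its latest visit to $i$. Fix any set $\cS$ of prefixes, finite or infinite. If the current prefix is in $\cS$, the agent picks uniformly among the neighbours chosen least often at earlier occurrences of that prefix. Otherwise it takes a random walk step.

Thus $\cS=\emptyset$ gives $\pi_{rw}$, and $\cS=\{(i)\}$ gives $\pi_{loc}$. If $\cS$ contains all prefixes, the least-used rule is applied at every step.

\medskip\noindent
{\bf A toy graph.} Take the circle on nodes $0,1,2,3,4$ and attach three leaves to node $1$. The target is node $2$. This graph rules out two natural extensions of \eqref{eq:old}.

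\begin{proposition}\label{prop:toy}
In the toy graph the following hold.
\begin{itemize}
\item[(a)] Starting at $0$, we have $\Eloc[N_2]=\frac{19}8<\frac{12}5=\Erw[N_2]$, but $\Eloc[T_2]=\frac{77}8>\frac{48}5=\Erw[T_2]$.
\item[(b)] Start at a leaf and use the rule of $\pi_{neg}$ only there and at node $0$. Then $\E[N_2]=\frac{29}{16}>\frac95=\Erw[N_2]$.
\end{itemize}
\end{proposition}

So in \eqref{eq:old} one can neither replace excursions by steps nor add a count table at a second node of the graph. The next section shows that one can enlarge the target and add count tables anywhere in the search tree.

\section{Improvement on Arbitrary Graphs}\label{sec:3}

In Theorems~\ref{thm:main} and~\ref{thm:soft}, $G$ may also be a strongly connected directed graph, in which case neighbours are out-neighbours.

\begin{theorem}\label{thm:main}
For every graph, starting node $i$, set of prefixes $\cS$, nonempty $A\subseteq V\setminus\{i\}$ and nondecreasing convex function $\varphi$,
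\begin{equation}\label{eq:main}
\E_{\pi_\cS}[\varphi(N_A)]\le \Erw[\varphi(N_A)].
\end{equation}
If $G$ is undirected, $d_i\ge2$ and $(i)\in\cS$, then $\E_{\pi_\cS}[N_C]<\Erw[N_C]$. In particular, $\Eloc[N_C]<\Erw[N_C]$ on every undirected graph with $d_i\ge2$.
\end{theorem}

Besides the mean, the theorem compares all higher moments and all exponential moments of the number of excursions needed to cover.

\begin{remark}
For a single target, \eqref{eq:old} follows from Maclaurin's inequalities for avoidance probabilities \citep{fxs}. Single-node avoidance probabilities also determine the expected number of visited nodes, which \citet{dkt} compare for different ways of starting several walks. The probability of covering is an alternating sum of avoidance probabilities, so termwise inequalities do not control it. Our key step, Lemma~\ref{lem:square}, uses a last-exit decomposition to rewrite the relevant alternating sum as a sum of nonnegative terms.
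\end{remark}

At the starting node the rule can also be softened. Let $c=(c_a)$ count the earlier moves from $i$ to each neighbour $a$. A \emph{local favor-less rule} $\pi_\rho$ moves from $i$ to $a$ with probability $\rho_a(c)$ and takes random walk steps elsewhere. We require that permuting the coordinates of $c$ permutes those of $\rho(c)$ in the same way, and that $c_a>c_b$ implies $\rho_a(c)\le\rho_b(c)$. Examples are $\pi_{loc}$, its mixtures with the uniform choice, and the weights $\rho_a\propto e^{-\lambda c_a}$, $\lambda>0$, used by \citet{da}.

\begin{theorem}\label{thm:soft}
Inequality \eqref{eq:main} holds with any local favor-less rule $\pi_\rho$ in place of $\pi_\cS$.
\end{theorem}

We can also compare numbers of steps. Let $T_C^+$ be the first time at which the agent has covered the graph and is back at $i$.

\begin{corollary}\label{cor:steps}
On every undirected graph, $\Eloc[T_C^+]\le \Erw[T_C^+]+2m$. If $d_i\ge2$ and $\mu(a,i)$ is the same for all neighbours $a$ of $i$, then $\Eloc[T_C^+]<\Erw[T_C^+]$.
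\end{corollary}

The condition on $\mu$ holds whenever the automorphisms fixing $i$ act transitively on its neighbours. Circles, cliques, hypercubes and tori with equal sides are examples.

\section{Cover Time Improvement and Slowdown}\label{sec:4}

We now consider $\pi_{neg}$ and count steps. We begin with a general bound. It follows from the method of \citet{hp} and \citet{fs} for rotor walks, and it replaces the exponential bound of \citet{fxs} by a polynomial one.

\begin{proposition}\label{prop:general}
On every graph, every run of $\pi_{neg}$ satisfies $T_C\le\mu^++m\sqrt{2\mu^+}$.
\end{proposition}

\noindent{\bf Tree Graph.} On a tree, the worst run of $\pi_{neg}$ is no slower than the average run of $\pi_{rw}$.

\begin{theorem}\label{thm:tree}
On every tree and from every start $i$, every run of $\pi_{neg}$ satisfies $T_j\le\mu(i,j)$ for all $j$. If $n\ge3$, then $\Eneg[T_C]<\Erw[T_C]$.
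\end{theorem}

\noindent{\bf Balanced $b$-ary Tree Graph.} Let the depth be $H$ and let the agent start at the root. Here $b\geq 2$ and $m=b(b^H-1)/(b-1)$.

\begin{theorem}\label{thm:bary}
We have $\Eneg[T_C]\le(H+2)m$. For fixed $b$, as $H\to\infty$,
\[
\Eneg[T_C]=(1+o(1))\,\frac{Hb^{H+1}}{b-1}.
\]
\end{theorem}

The cover time of the random walk is asymptotic to $2H^2b^{H+1}(\log b)/(b-1)$ \citep{aldous}. The speed-up is therefore asymptotic to $2H\log b$.

\medskip
\noindent{\bf Bounded-Degree Graphs.} Let $t_{neg}$ and $t_{rw}$ be the cover times of $\pi_{neg}$ and $\pi_{rw}$, each maximised over the starting node.

\begin{theorem}\label{thm:slow}
For every $\Delta$ there is a constant $C_\Delta$ such that all graphs of maximum degree at most $\Delta$ satisfy
\[
t_{neg}\le C_\Delta\sqrt{n/\log n}\;t_{rw}.
\]
This order is attained for $\Delta\ge6$. There are constants $c,C>0$ and arbitrarily large graphs of maximum degree $6$ with $t_{neg}\ge c\,n^{3/2}\sqrt{\log n}$ and $t_{rw}\le Cn\log n$.
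\end{theorem}

\section{Connections and Discussions}\label{sec:5}

\subsection{Connection with Monte Carlo Tree Search}

Consider a deterministic episodic environment in which every terminal state leads back to the initial state $i$. An excursion is then an episode. As noted by \citet{fxs}, the UCT rule of \citet{ks} becomes the least-used rule when its exploration constant tends to infinity. With random tie-breaking, a fixed search tree $\cS$ and uniform rollouts, the resulting algorithm is $\pi_\cS$. Storing every simulated trajectory corresponds to taking all prefixes.

Theorem~\ref{thm:main} shows that this search needs no more episodes on average than random play to see any prescribed set of states. Many trajectories may lead to the same state, and states may repeat within an episode. The theorem does not apply if counts are shared between different trajectories that reach the same state. Proposition~\ref{prop:toy}(b) and Theorem~\ref{thm:slow} show that such sharing can hurt.

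\subsection{Connection with Rotor Walks}

A rotor walk repeats one permutation at each node, whereas $\pi_{neg}$ draws a new one after each round. Several ideas in Section~\ref{sec:4} come from that literature. The first assertion of Theorem~\ref{thm:tree} is a counterpart of the ``whirling tours'' of \citet{dtw}, which are rotor walks on trees whose length equals a random walk hitting time. \citet{fs} showed that adversarial rotors need order $n\log n$ steps on balanced trees and order $n^{3/2}$ steps on the planar torus.

The lower bounds in Theorems~\ref{thm:bary} and~\ref{thm:slow} adapt the ``live paths'' of \citet{ah}. \citet{bp} extracted such paths by cancelling opposite traversals, and used them to prove that rotor walk on $\mathbb Z^2$ with uniform initial rotors visits order $t^{2/3}$ sites in $t$ steps. We use the same extraction. We add a recursion that handles the changing permutations, and an energy estimate that yields the exact order of the worst slowdown.

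\section{Conclusion}\label{sec:6}

Negative feedback at the starting node, or anywhere in the search tree, never increases the expected number of excursions needed to cover a set of nodes. Negative feedback with counts at all nodes of the graph improves the cover time on trees, but can lose a factor of order $\sqrt{n/\log n}$ on graphs of bounded degree. We do not know whether \eqref{eq:main} holds for $\pi_{neg}$ on directed graphs in which every cycle passes through $i$. We also leave open the largest slowdown on dense graphs.

\begin{thebibliography}{99}
\bibitem[Aldous(1991)]{aldous} D. Aldous. Random walk covering of some special trees. \emph{J. Math. Anal. Appl.} 157:271--283, 1991.
\bibitem[Angel and Holroyd(2011)]{ah} O. Angel and A. E. Holroyd. Rotor walks on general trees. \emph{SIAM J. Discrete Math.} 25, 2011. arXiv:1009.4802.
\bibitem[Bou-Rabee and Peres(2026)]{bp} A. Bou-Rabee and Y. Peres. Eulerian walkers on $\mathbb Z^2$ have range exponent $2/3$. arXiv:2608.23545, 2026.
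\bibitem[Chandra et al.(1996)]{chandra} A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky and P. Tiwari. The electrical resistance of a graph captures its commute and cover times. \emph{Comput. Complexity} 6:312--340, 1996.
\bibitem[Dey et al.(2023)]{dkt} P. S. Dey, D. Kim and G. Terlov. Collaboration of random walks on graphs. arXiv:2302.14241, 2023.
\bibitem[Ding et al.(2012)]{dlp} J. Ding, J. R. Lee and Y. Peres. Cover times, blanket times, and majorizing measures. \emph{Ann. of Math.} 175:1409--1471, 2012.
\bibitem[Ding and Anantharam(2026)]{da} Q. Ding and V. Anantharam. True self-avoiding walk for accelerating Markov-chain Monte Carlo integration. arXiv:2605.30532, 2026.
\bibitem[Dumitriu et al.(2003)]{dtw} I. Dumitriu, P. Tetali and P. Winkler. On playing golf with two balls. \emph{SIAM J. Discrete Math.} 16:604--615, 2003.
\bibitem[Fang et al.(2023)]{fxs} G. Fang, G. Samorodnitsky and Z. Xu. A cover time study of a non-Markovian algorithm. arXiv:2306.04902, 2023.
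\bibitem[Feige(1995)]{feige} U. Feige. A tight lower bound on the cover time for random walks on graphs. \emph{Random Structures Algorithms} 6:433--438, 1995.
\bibitem[Friedrich and Sauerwald(2010)]{fs} T. Friedrich and T. Sauerwald. The cover time of deterministic random walks. \emph{Electron. J. Combin.} 17:R167, 2010.
\bibitem[Holroyd and Propp(2010)]{hp} A. E. Holroyd and J. Propp. Rotor walks and Markov chains. \emph{Contemp. Math.} 520:105--126, 2010.
\bibitem[Kocsis and Szepesv\'ari(2006)]{ks} L. Kocsis and C. Szepesv\'ari. Bandit based Monte-Carlo planning. In \emph{ECML}, 282--293, 2006.
\bibitem[McNulty and Raban(2026)]{mr} Z. McNulty and D. Raban. Self-balancing sequential sampling: fast convergence with controlled predictability. arXiv:2607.20818, 2026.
\end{thebibliography}

\appendix

\section{Proof of Result in Section \ref{sec:2}}

\begin{proof}[Proof of Proposition \ref{prop:toy}]
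(a) Stop each excursion from $0$ when it reaches $0$ or $2$. An excursion through node $1$ reaches $2$ with probability $1/2$. It makes $3/2$ trips to leaves on average, so its mean length is $5$. An excursion through node $4$ reaches $2$ with probability $1/3$ and has mean length $3$. Let $\nu_1,\nu_4$ be the expected numbers of excursions of the two kinds up to $T_2$. Then $\E[N_2]=\nu_1+\nu_4$ and $\E[T_2]=5\nu_1+3\nu_4$.

Under $\pi_{rw}$ we have $\nu_1=\nu_4=6/5$. Under $\pi_{loc}$ a round of two excursions fails with probability $1/3$, so $3/2$ rounds are begun on average. Within a round, node $1$ is tried with probability $5/6$ and node $4$ with probability $3/4$. Hence $\nu_1=5/4$ and $\nu_4=9/8$, which gives the stated values.

(b) Now $N_2$ is the number of visits to the starting leaf before $T_2$, including time $0$. After entering node $1$, the agent makes $1/2$ visits to that leaf on average before it moves to $0$ or $2$. The first such move goes to $0$ with probability $1/2$. Thus $\E[N_2]=3/2+\nu_1/4$, with $\nu_1$ as in (a).
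\end{proof}

\section{Proof of Results in Section \ref{sec:3}}

We work with real functions of a nonempty set $B\subseteq V\setminus\{i\}$ and usually omit the argument $B$. Let $q_v(B)$ be the probability that the random walk from $v$ reaches $i$ before $B$. Thus $q_i=1$, and $q_v(B)=0$ for $v\in B$. Put
\[
q=\frac1{d_i}\sum_{a}q_a,\qquad p=1-q>0,
\]
where $a$ runs over the neighbours of $i$. So $q(B)$ is the probability that a random walk excursion avoids $B$.

An \emph{avoidance function} is a function $B\mapsto\PP(R\cap B=\emptyset)$, where $R$ is a random set of nodes. The functions $q_v$ and $q$ are examples. A product of avoidance functions is again one, by taking a union of independent sets. Define
\[
\Lambda_A(\psi)=\sum_{\emptyset\ne B\subseteq A}(-1)^{|B|+1}\frac{\psi(B)}{p(B)},\qquad
\cK=\bigl\{\psi:\ \Lambda_A(\psi)\ge0\text{ for all }A\subseteq V\setminus\{i\}\bigr\}.
\]
The cone $\cK$ is closed under nonnegative combinations and expectations. It is also closed under multiplication by avoidance functions. Indeed, if $\alpha$ is the avoidance function of $R$, then $\Lambda_A(\alpha\psi)=\E[\Lambda_{A\setminus R}(\psi)]$.

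\begin{lemma}\label{lem:square}
If $\sum_{v\in V}\lambda_v=0$, then $\bigl(\sum_v\lambda_vq_v\bigr)^2\in\cK$.
\end{lemma}

\begin{proof}
For $x\ne i$, let $g(v,x)$ be the expected number of visits to $x$ before $T_i$ by the random walk from $v$. Let $g(x)$ be the average of $g(a,x)$ over the neighbours $a$ of $i$. It is positive, since a shortest path from $i$ to $x$ does not return to $i$. Let $R_x$ be the set visited at times $1,\ldots,T_i$ by a random walk from $x$. Decomposing at the last visit to $B$ gives
\[
1-q_v(B)=\sum_{x\in B}g(v,x)\,\PP(R_x\cap B=\emptyset).
\]
Set
\[
e_x(B)=\one\{x\in B\}\,g(x)\,\PP(R_x\cap B=\emptyset),\qquad f_x=-\sum_v\lambda_v\frac{g(v,x)}{g(x)} .
\]
Then $p=\sum_xe_x$ and $\sum_v\lambda_vq_v=\sum_xf_xe_x$, and $f_x$ does not depend on $B$. By Lagrange's identity,
\begin{equation}\label{eq:lagrange}
\frac{(\sum_xf_xe_x)^2}{p}=\sum_xf_x^2e_x-\sum_{\{x,y\}}(f_x-f_y)^2\,\frac{e_xe_y}{p},
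\end{equation}
where the last sum is over unordered pairs of distinct nodes.

Write $1/p(B)=\sum_{l\ge0}q(B)^l=\sum_{l\ge0}\PP(Y_l\cap B=\emptyset)$, where $Y_l$ is the set visited by $l$ independent random walk excursions. For any set $R$ and any $B_0\subseteq A$,
\[
\sum_{B_0\subseteq B\subseteq A}(-1)^{|B|-|B_0|}\,\one\{R\cap B=\emptyset\}=\one\{A\setminus R=B_0\}.
\]
Multiply \eqref{eq:lagrange} by $(-1)^{|B|+1}$, sum over $B$, and apply this identity with $B_0=\{x\}$ and $B_0=\{x,y\}$. With $R_x,R_y,Y_l$ independent, we obtain
\begin{align}
\Lambda_A\Bigl(\bigl(\textstyle\sum_v\lambda_vq_v\bigr)^2\Bigr)
={}&\sum_{x\in A}f_x^2\,g(x)\,\PP\bigl(A\setminus R_x=\{x\}\bigr)\notag\\
&+\sum_{\{x,y\}\subseteq A}(f_x-f_y)^2g(x)g(y)\sum_{l\ge0}\PP\bigl(A\setminus(R_x\cup R_y\cup Y_l)=\{x,y\}\bigr).\label{eq:sos}
\end{align}
Every term on the right is nonnegative.
\end{proof}

\begin{lemma}\label{lem:hybrid}
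For an algorithm $\pi$ with finite excursions, let $u_k(B)$ be the probability that its first $k$ excursions avoid $B$. Suppose that $qu_k-u_{k+1}\in\cK$ for all $k\ge0$. Then, for every integer $r\ge0$,
\begin{equation}\label{eq:stoploss}
\E_\pi[(N_A-r)_+]\le\Erw[(N_A-r)_+],
\end{equation}
and moreover
\begin{equation}\label{eq:gap}
\E_\pi[N_A]\le\Erw[N_A]-\Lambda_A(qu_1-u_2).
\end{equation}
\end{lemma}

\begin{proof}
Let $M_k$ be the expectation of $(N_A-r)_+$ when the first $k$ excursions follow $\pi$ and the later ones follow $\pi_{rw}$. Summing the probabilities of $\{N_A>l\}$ and using inclusion--exclusion,
\[
M_k=\sum_{l\ge r}\ \sum_{\emptyset\ne B\subseteq A}(-1)^{|B|+1}u_{\min(k,l)}(B)\,q(B)^{(l-k)_+}.
\]
Only terms with $l\ge\max(r,k+1)$ differ between $M_k$ and $M_{k+1}$. Summing the geometric series gives
\[
M_k-M_{k+1}=\Lambda_A\bigl(q^{(r-k-1)_+}(qu_k-u_{k+1})\bigr)\ge0 .
\]
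Now $M_0=\Erw[(N_A-r)_+]$ and $M_k\ge\sum_{l=r}^k\PP_\pi(N_A>l)$. Letting $k\to\infty$ proves \eqref{eq:stoploss}. Taking $r=0$ and keeping the term $M_1-M_2$ proves \eqref{eq:gap}.
\end{proof}

On the positive integers, a nondecreasing convex function has the form $\varphi(x)=\varphi(1)+\sum_{r\ge1}\alpha_r(x-r)_+$ with all $\alpha_r\ge0$. Hence \eqref{eq:stoploss} implies \eqref{eq:main}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: passes.} Give each prefix $\sigma$ an independent infinite list of neighbours of its last node. If $\sigma\in\cS$, the list is a concatenation of independent uniform permutations. Otherwise its entries are independent and uniform. Reading the $k$th entry at the $k$th occurrence of $\sigma$ realises $\pi_\cS$.

The $k$th \emph{pass} of $\sigma$ is the trajectory from that occurrence to the end of the excursion, including the last node of $\sigma$. We treat a completed excursion as an extension whose passes consist of the node $i$ alone. The passes of $\sigma$ are functions of the lists at $\sigma$ and its extensions. Hence the pass sequences of the different one-step extensions of $\sigma$ are independent of each other and of the list at $\sigma$. The position that a pass reads in a list depends only on lists at shorter prefixes. So each single pass has the law of a random walk, and all excursions are almost surely finite.

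Let $I_k^\sigma(B)$ be the indicator that the first $k$ passes of $\sigma$ avoid $B$. Let $F^\sigma_k(B)$ be the conditional probability, given these passes, that the next pass avoids $B$. Then $U_k^\sigma=\E[I_k^\sigma]$ is an avoidance function, and
\begin{equation}\label{eq:next}
\E[I_k^\sigma F_k^\sigma]=U_{k+1}^\sigma .
\end{equation}
For $\sigma\ne(i)$ there is a probability vector $\nu$ on $V$, depending on the first $k$ passes but not on $B$, such that
\begin{equation}\label{eq:linear}
I_k^\sigma F_k^\sigma=I_k^\sigma\sum_v\nu_vq_v .
\end{equation}
To see this, follow pass $k+1$ until it reaches $i$ or its current prefix is one that did not occur in the first $k$ passes. Let $\nu$ be the conditional law of its position at that moment. The nodes it met earlier were visited by previous passes, so they are outside $B$ when $I_k^\sigma=1$. From that moment on it meets only zero counts, so it moves as a random walk.

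\smallskip
\emph{Step 2: induction for finite $\cS$.} Put $q^\sigma=q$ if $\sigma=(i)$. Otherwise put $q^\sigma=q_v$, where $v$ is the last node of $\sigma$. We claim that for all $\sigma$ and $k$,
\begin{equation}\label{eq:claim}
\delta_k^\sigma:=\E\bigl[I_k^\sigma(q^\sigma-F_k^\sigma)\bigr]\in\cK,\qquad
\beta_k^\sigma:=\E\bigl[I_k^\sigma F_k^\sigma(q^\sigma-F_k^\sigma)\bigr]\in\cK .
\end{equation}
If neither $\sigma$ nor any of its extensions is in $\cS$, then $F_k^\sigma=q^\sigma$ and both functions vanish. Since $\cS$ is finite, it suffices to deduce \eqref{eq:claim} for $\sigma$ from \eqref{eq:claim} for its one-step extensions.

Let $v$ be the last node of $\sigma$ and let $d=d_v$. A superscript $a$ will refer to the extension of $\sigma$ by the neighbour $a$. Let $k_a$ be the number of times $a$ appears among the first $k$ entries of the list at $\sigma$. Let $J$ be the set of neighbours allowed as the next entry. Put
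\[
I=\prod_aI^a_{k_a},\qquad F=\frac1{|J|}\sum_{c\in J}F^c_{k_c},\qquad \bar q=\frac1d\sum_aq_a .
\]
Then $\delta_k^\sigma=\one\{v\notin B\}\,\E[I(\bar q-F)]$ and $\beta_k^\sigma=\one\{v\notin B\}\,\E[IF(\bar q-F)]$. The indicator is an avoidance function, so we only need to show that the two expectations belong to $\cK$. We use the identity
\begin{equation}\label{eq:split}
\bar q-F=\frac1d\sum_{a\in J}\bigl(q_a-F^a_{k_a}\bigr)+\frac1{d|J|}\sum_{a\in J,\ b\notin J}\bigl(q_b-F^a_{k_a}\bigr).
\end{equation}

Consider a term of the first sum, and condition on the counts $(k_a)$. Multiplying by $I$ and taking expectations gives $\delta^a_{k_a}$ times an avoidance function. By \eqref{eq:next}, the same is true if we multiply by $IF^c_{k_c}$ with $c\ne a$. For $c=a$ we get $\beta^a_{k_a}$ times an avoidance function. All these contributions belong to $\cK$.

The second sum is empty unless $\sigma\in\cS$ and $k=sd+r$ with $0<r<d$. In that case $J$ is a uniform set of $d-r$ neighbours, with count $s$ on $J$ and count $s+1$ off $J$. Abbreviate $I^a=I^a_s$ and $F^a=F_s^a$. Pair the term $(J,a,b)$ with the term $(J',b,a)$, where $J'=(J\setminus\{a\})\cup\{b\}$ has the same probability as $J$.

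First take the multiplier $I$, or $IF^c$ with $c\in J\setminus\{a\}=J'\setminus\{b\}$. The neighbours other than $a,b$ contribute the same avoidance function to both terms. By \eqref{eq:next} and independence, the remaining factors add up to
\begin{align*}
&U^b_{s+1}\E[I^a(q_b-F^a)]+U^a_{s+1}\E[I^b(q_a-F^b)]\\
&\qquad=\E\bigl[I^aI^b(F^aq_a+F^bq_b-2F^aF^b)\bigr]\\
&\qquad=\E\bigl[I^aI^b(F^a-F^b)^2\bigr]+U^b_s\beta^a_s+U^a_s\beta^b_s .
\end{align*}
The last two terms are in $\cK$ by induction. For each realisation of the passes, \eqref{eq:linear} shows that $I^aI^b(F^a-F^b)^2$ equals the avoidance function $I^aI^b$ times $(\sum_w(\nu^a_w-\nu^b_w)q_w)^2$. So the first term is in $\cK$ by Lemma~\ref{lem:square}.

It remains to take the multiplier $IF^a$ in the term $(J,a,b)$, which we pair with $IF^b$ in $(J',b,a)$. Up to a common avoidance function, their sum is
\begin{align*}
&U^b_{s+1}\E[I^aF^a(q_b-F^a)]+U^a_{s+1}\E[I^bF^b(q_a-F^b)]\\
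&\qquad=\E\bigl[I^aI^bF^aF^b(q_a+q_b-F^a-F^b)\bigr]=U^b_{s+1}\beta_s^a+U^a_{s+1}\beta_s^b\in\cK .
\end{align*}
This proves \eqref{eq:claim}. At the root, $\delta_k^{(i)}=qu_k-u_{k+1}$. Lemma~\ref{lem:hybrid} now gives \eqref{eq:stoploss} and \eqref{eq:gap} for finite $\cS$.

\smallskip
\emph{Step 3: infinite $\cS$.} Let $\cS_\ell$ be the finite set of prefixes in $\cS$ of length at most $\ell$. Use the same lists for $\pi_\cS$ and $\pi_{\cS_\ell}$ at all prefixes of length at most $\ell$. Since excursions are finite, the first $k$ excursions of the two algorithms agree with probability tending to one as $\ell\to\infty$. So $\PP(N_A>k)$ and $u_k$ converge for each $k$. Fatou's lemma for the sum over $k$ extends \eqref{eq:stoploss} and \eqref{eq:gap} to $\pi_\cS$. This proves \eqref{eq:main}.

\smallskip
\emph{Step 4: strictness.} Let $G$ be undirected, $d=d_i\ge2$, $(i)\in\cS$ and $A=V\setminus\{i\}$. The first two excursions start at distinct uniformly chosen neighbours and continue as independent random walks. Hence
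\[
qu_1-u_2=q^2-\frac1{d(d-1)}\sum_{a\ne b}q_aq_b=\frac1{d(d-1)}\sum_a(q_a-q)^2 .
\]
By \eqref{eq:gap}, it suffices to find one positive term in \eqref{eq:sos} for $(q_a-q)^2$.

Let $\omega(x)$ be the probability that the random walk from $x\in A$ first enters $i$ from $a$. By reversibility, $\omega(x)=g(x,a)/d_a=g(a,x)/d_x$. Summing over $a$ gives $g(x)=d_x/d$, so $f_x=1-d\,\omega(x)$. The function $\omega$ is not constant. Indeed, the first-step equation at another neighbour of $i$ would force the constant to be $0$, while $\omega(a)>0$.

Among the maximisers of $\omega$, choose $x$ farthest from $i$. Then $G-x$ is connected, because a component not containing $i$ would consist of farther maximisers. Among the nodes of $A$ with $\omega<\omega(x)$, choose $y$ farthest from $i$ in $G-x$. Suppose $G-\{x,y\}$ had a component not containing $i$. It would be adjacent to $y$, so $\omega<\omega(x)$ throughout it, and its nodes would be farther from $i$ than $y$ in $G-x$. Hence $G-\{x,y\}$ is connected.

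Both $x$ and $y$ have a neighbour in $G-\{x,y\}$. For $y$ this holds because $G-x$ is connected. If $y$ were the only neighbour of $x$, we would have $\omega(x)=\omega(y)$. So, for large $l$, the event $A\setminus(R_x\cup R_y\cup Y_l)=\{x,y\}$ has positive probability. Since $f_x\ne f_y$, the corresponding term of \eqref{eq:sos} is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:soft}]
Let $P_k(c)$ be the probability that the count vector after $k$ departures is $c$. It is invariant under permutations of $c$. Put $Q_c=\prod_aq_a^{c_a}$. Given the first steps, the excursions are independent. So $u_k=\sum_cP_k(c)Q_c$ and $u_{k+1}=\sum_cP_k(c)Q_c\sum_a\rho_a(c)q_a$, which gives
\[
qu_k-u_{k+1}=\frac1{d_i}\sum_{\{a,b\}}\sum_cP_k(c)\,Q_c\,\bigl(\rho_b(c)-\rho_a(c)\bigr)(q_a-q_b).
\]
Terms with $c_a=c_b$ vanish by symmetry. Pair each $c$ with $c_a>c_b$ with the vector $c'$ obtained by exchanging these two coordinates. The pair contributes
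\[
P_k(c)\bigl(\rho_b(c)-\rho_a(c)\bigr)(q_a-q_b)(Q_c-Q_{c'}).
\]
Here $\rho_b(c)\ge\rho_a(c)$, and $Q_c-Q_{c'}$ equals $q_a-q_b$ times a sum of monomials in the functions $q_v$. Monomials are avoidance functions, so the pair belongs to $\cK$ by Lemma~\ref{lem:square}. Lemma~\ref{lem:hybrid} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:steps}]
Let $n_a$ count those of the first $N_C$ excursions that start with a move to $a$. The event $\{N_C\ge k\}$ is decided before the $k$th excursion begins. So, under both algorithms,
\[
\E[T_C^+]=\sum_a\bigl(1+\mu(a,i)\bigr)\E[n_a].
\]
The mean return time of the random walk to $i$ is $2m/d_i$, so the weights $1+\mu(a,i)$ sum to $2m$. We have $\Erw[n_a]=\Erw[N_C]/d_i$, while $n_a\le N_C/d_i+1$ under $\pi_{loc}$. Theorem~\ref{thm:main} gives the first assertion. If the weights are equal, then $\E[T_C^+]=(2m/d_i)\E[N_C]$ under both algorithms, which gives the second.
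\end{proof}

\section{Proof of Results in Section \ref{sec:4}}

For $f:V\to\mathbb R$, write $\mathcal Lf(v)=\sum_{w\sim v}(f(w)-f(v))$ and
\[
\cE(f)=\sum_{\{v,w\}\in E}(f(v)-f(w))^2=-\sum_vf(v)\mathcal Lf(v).
\]
Let $h_t(v)=d_v^{-1}\sum_wN^{(t)}_{vw}$, so that $t=\sum_vd_vh_t(v)$.

\begin{lemma}\label{lem:energy}
Under $\pi_{neg}$, for all $t$ and $f$,
\begin{equation}\label{eq:disc}
\Bigl|f(X_t)-f(i)-\sum_vh_t(v)\mathcal Lf(v)\Bigr|\le\sqrt{m\,\cE(f)} .
\end{equation}
Moreover, $\cE(h_t)\le4m$.
\end{lemma}

\begin{proof}
Let $\varepsilon_{vw}=N^{(t)}_{vw}-h_t(v)$. The counts at $v$ differ by at most one, so $\sum_{w\sim v}\varepsilon_{vw}^2\le d_v/4$. By telescoping, the expression inside the absolute value equals $\sum_v\sum_{w\sim v}\varepsilon_{vw}(f(w)-f(v))$. Cauchy--Schwarz bounds its absolute value by $\sqrt{m/2}\,\sqrt{2\cE(f)}$.

Now take $f=h_t$. Cauchy--Schwarz along a path gives $|h_t(X_t)-h_t(i)|\le\sqrt{m\cE(h_t)}$. So \eqref{eq:disc} yields $\cE(h_t)\le2\sqrt{m\cE(h_t)}$.
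\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:general}]
Fix $j$ and let $f=\mu(\cdot,j)$. Then $f(j)=0$ and $\mathcal Lf(v)=-d_v$ for $v\ne j$, so $\cE(f)=\sum_vd_vf(v)\le2m\mu^+$. For $t\le T_j$ we have $h_t(j)=0$, and the sum in \eqref{eq:disc} equals $-t$. Hence $t\le\mu^++m\sqrt{2\mu^+}$. Finally, $T_C=\max_jT_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
Root the tree at $j$, write $v'$ for the parent of $v$, and take all counts at time $T_j$. Put $z(v)=N_{vv'}$ for $v\neq j$, and $z(j)=0$. If the agent has left $v$, its last departure went to $v'$, and that edge was least used at the time. Hence $N_{vw}\le z(v)$ for every neighbour $w$.

Let $\chi(v)$ indicate that the edge $\{v,v'\}$ is on the path from $i$ to $j$. Then
\[
z(v)=N_{v'v}+\chi(v)\le z(v')+\chi(v).
\]
Under $\pi_{rw}$ all edges out of $v$ have the same expected count $\bar z(v)$. So $\bar z(v)=\bar z(v')+\chi(v)$ and $\bar z(j)=0$. By induction $z\le\bar z$, and therefore $T_j\le\sum_vd_v\bar z(v)=\mu(i,j)$.

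Thus $T_C\le\max_j\mu(i,j)$ in every run of $\pi_{neg}$. Suppose there are two leaves other than $i$. For each $j$, the random walk then has $T_C>T_j$ with positive probability, so $\max_j\mu(i,j)<\Erw[T_C]$. Otherwise the tree is a path with endpoint $i$, and $\max_j\mu(i,j)=\Erw[T_C]=(n-1)^2$. In that case $\pi_{neg}$ has $T_C=n-1<(n-1)^2$ with positive probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bary}]
Under $\pi_{neg}$, the neighbours of a node visited infinitely often are visited infinitely often. So the time $\tau_k$ of the $bk$th return to the root is finite. For a non-root node $v$, let $Z_v$ be the number of moves from its parent to $v$ by time $\tau_k$. The reverse edge has the same count, so $\tau_k=2\sum_vZ_v$. At depth one, $Z_v=k$.

For a child $w$ of a non-root node $v$, let $\xi_w$ indicate that the parent of $v$ precedes $w$ in permutation number $\max(Z_v,1)$ at $v$. If $Z_v\ge1$, the last departure from $v$ is its $Z_v$th move to its parent. Therefore
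\[
Z_w=(Z_v-\xi_w)_+ ,
\]
and this also holds if $Z_v=0$. By this recursion, $Z_v$ is a function of the permutations at the proper ancestors of $v$. So the permutations selected at different nodes are independent and uniform. In particular, at depth $r$ the variable $Z_v$ has the law of $(k-\mathrm{Bin}(r-1,\frac12))_+$.

For $k=H$ every $Z_v$ is positive, so $T_C\le\tau_H$. Hence
\[
\Eneg[T_C]\le\sum_{r=1}^Hb^r(2H-r+1)=(H+1)m+\sum_{r=1}^Hb^r(H-r)\le(H+1)m+\frac m{b-1}.
\]

For the lower bound, fix an integer $s\ge5$ and let $k=\lfloor(1-2/s)H\rfloor$. Call a descendant $s$ levels below a non-root node $v$ \emph{good} if $\xi=1$ at $s-1$ or more of the $s$ nodes below $v$ on the path to it. The mean number of good descendants is $b^s(s+1)2^{-s}>1$. Iterating gives the first generations of a supercritical Galton--Watson process whose law does not depend on $H$.

Start independent copies at all nodes of depth $r=\lceil\sqrt H\rceil$. With probability $1-o(1)$, one copy survives for $\lfloor(H-r)/s\rfloor$ generations. Along the resulting path the variables $\xi$ sum to at least $(s-1)\lfloor(H-r)/s\rfloor$, which is at least $k$ for large $H$. The endpoint then has $Z=0$, so $\PP(T_C>\tau_k)=1-o(1)$. Since $\tau_k\le2mk$ and $\E[\tau_k]\ge2m(k-H/2)$,
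\[
\Eneg[T_C]\ge\E[\tau_k]-2mk\,\PP(T_C\le\tau_k)\ge(1-4/s-o(1))\,mH .
\]
As $s$ is arbitrary and $m\sim b^{H+1}/(b-1)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
Let $\Reff$ denote effective resistance. Below, $c$ and $C$ are positive absolute constants that may change from line to line. We use three published facts.
\begin{itemize}
\item[(F1)] Every connected graph has $t_{rw}\ge(1-o(1))\,n\log n$ \citep{feige}.
\item[(F2)] Every connected graph has $t_{rw}\le Cm(\E\max_v\eta_v)^2$, where $\eta$ is the centred Gaussian field that vanishes at one node and satisfies $\E(\eta_v-\eta_w)^2=\Reff(v,w)$ \citep{dlp}.
\item[(F3)] In a three-dimensional torus with equal sides, $\Reff(v,w)\le C$ for all $v,w$ \citep{chandra}.
\end{itemize}
Since $\mu^+\le t_{rw}$, Proposition~\ref{prop:general} gives $t_{neg}/t_{rw}\le1+m\sqrt{2/t_{rw}}$. The upper bound follows from (F1) and $m\le\Delta n/2$.

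For the example, take a large integer $D$ and let $L=D^2\lceil\log D\rceil$. In the grid $\{1,\ldots,L\}\times\{1,\ldots,D\}^2$, replace every edge by a path of three edges. The resulting graph has maximum degree $6$, and
\[
n\asymp m\asymp LD^2,\qquad L\asymp\sqrt{n\log n}.
\]

\emph{Step 1: resistances.} We claim that grid points $x,y$ satisfy
\begin{equation}\label{eq:res}
\Reff(x,y)\le C\bigl(1+|x_1-y_1|/D^2\bigr).
\end{equation}
Subdivision multiplies resistances by three, so we may work in the grid. Folding the torus of side $2D$ onto the cube of side $D$ gives each edge eight preimages, and so increases the energy of a flow by a factor of at most eight. By (F3), any two points of the cube are joined by a unit flow of energy at most $C$. By averaging, the same holds for a point and the uniform distribution on the cube.

Choose cubes of side $D$ in the grid containing $x$ and $y$. Translate the uniform distribution on the first cube to that on the second along the first axis. This uses at most $(|x_1-y_1|+2D)D^2$ edges, each with flow at most $D^{-2}$. Adding the three flows and applying Thomson's principle gives \eqref{eq:res}.

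\smallskip
\emph{Step 2: the random walk.} Let $z_k=(kD^2,1,1)$ for $1\le k\le\lceil\log D\rceil$. By \eqref{eq:res}, $\Reff(z_k,z_l)\le C|k-l|$. The Sudakov--Fernique inequality, applied against a Brownian motion, gives $\E\max_k\eta_{z_k}\le C\sqrt{\log D}$. Every node $v$ is within resistance $C$ of one of these points, say $z(v)$. The Gaussian maximal inequality gives $\E\max_v(\eta_v-\eta_{z(v)})\le C\sqrt{\log n}$. By (F2), $t_{rw}\le Cn\log n$.

\smallskip
\emph{Step 3: many departures from the start.} Run $\pi_{neg}$ from $i=(1,1,1)$ until it reaches $j=(L,1,1)$, and take all counts at time $T_j$. The differences $N_{vw}-N_{wv}$ form an integer unit flow from $i$ to $j$. So there is a self-avoiding path $j=v_0,v_1,\ldots,v_l=i$, with $l\ge L$, such that
\[
a_r:=N_{v_rv_{r-1}}\ge N_{v_{r-1}v_r}+1\qquad(1\le r\le l).
\]
Let $\xi_r(k)$ indicate that $v_{r+1}$ precedes $v_{r-1}$ in the $k$th permutation at $v_r$. The $a_r$th move from $v_r$ to $v_{r-1}$ belongs to permutation number $a_r$. Hence $N_{v_rv_{r+1}}\ge a_r-1+\xi_r(a_r)$, and so $a_{r+1}\ge a_r+\xi_r(a_r)$.

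Define $k_1=1$ and $k_{r+1}=k_r+\xi_r(k_r)$. The map $k\mapsto k+\xi_r(k)$ is nondecreasing, so $a_r\ge k_r$ by induction. In particular $a_l\ge k_L$.

The recursion for $k_r$ makes sense on any fixed self-avoiding path of length $L$ from $j$. On such a path $k_L-1$ has law $\mathrm{Bin}(L-1,\frac12)$, because $k_r$ depends only on permutations at nodes preceding $v_r$. By Markov's inequality,
\[
\PP(k_L\le L/50)\le10^{L/50}\,\E[10^{-k_L}]\le(0.55\cdot10^{1/50})^L .
\]
There are at most $6\cdot5^{L/3}$ such paths, and $5^{1/3}\cdot0.55\cdot10^{1/50}<0.99$. So, with probability at least $1-6(0.99)^L$, all of them have $k_L>L/50$. On this event the function $h=h_{T_j}$ satisfies $h(i)\ge a_l-1\ge L/50-1$.

\smallskip
\emph{Step 4: many steps.} By the Dirichlet principle, Lemma~\ref{lem:energy} and \eqref{eq:res}, every grid point $x$ satisfies
\[
(h(x)-h(i))^2\le\Reff(i,x)\,\cE(h)\le C(LD^2+Lx_1).
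\]
Since $D^2=o(L)$, there is a constant $\epsilon>0$ such that the right side is at most $(L/200)^2$ whenever $x_1\le\epsilon L$ and $D$ is large. On the event of Step 3, at least $\lfloor\epsilon L\rfloor D^2$ nodes therefore have $h\ge L/100$. Since $T_j=\sum_vd_vh(v)$,
\[
t_{neg}\ge\Eneg[T_j]\ge cL^2D^2\ge c\,n^{3/2}\sqrt{\log n}.\qedhere
\]
\end{proof}

\end{document}
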